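# A Short Proof of Delyon's Convergence Theorem for Stochastic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delyon's deterministic theorem on stochastic algorithms gives convergence to the stationary set, convergence to a single point of this set, and an expansion of the error. A short proof of the three assertions is presented. Convergence to the set follows from one level-crossing argument, applied to two Lyapunov functions which differ by a bump; neither exit times nor interpolation are needed. The expansion follows from one Cauchy–Schwarz inequality. The proof also covers Jordan blocks and irregular gains, two cases where the original error bound has to be corrected.

## 1 Introduction

A stochastic algorithm searches for a zero of a vector field $h$, observed with errors, through a recursion

$$\theta_n=\theta_{n-1}+\gamma_n h(\theta_{n-1}+\delta_n)+\gamma_n e_n+\gamma_n r_n,\qquad \gamma_n\ge0,\quad \gamma_n\to0,\quad \sum\gamma_n=\infty. \tag{1}$$

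In the Robbins–Monro procedure, for instance, $e_n$ is a martingale increment and $r_n=\delta_n=0$. In the approach of Kushner and Clark [10], probability serves only to control the perturbations, and (1) is studied one sample path at a time.

The main result of Delyon [6, theorem 2] is of this kind. It assumes that $(\theta_n)$ stays in a compact set, that $\sum\gamma_ne_n$ converges and that $r_n,\delta_n\to0$. Under three separate hypotheses on $h$, it concludes that

- $\theta_n$ approaches a stationary set $\mathcal S$, even if $h$ is discontinuous;
- $\theta_n$ converges, even if the points of $\mathcal S$ are not isolated;
- the error is that of the linearized algorithm, up to a quadratic remainder.

The difficulty in the first assertion is that the Lyapunov function $V$ may increase near $\mathcal S$. The proofs known to us deal with it in one of two ways. Discrete proofs follow the iterates over a block of steps, until they leave a small ball or come close to $\mathcal S$, and compare the duration of the block, the distance covered and the loss in $V$. This method goes back at least to Nurminskii [12]; versions of it appear in [6, 7, 4, 1, 9]. Dynamical proofs interpolate the iterates and pass to a differential equation or inclusion [2, 3, 5, 11]. They need more machinery, but they also reach non-smooth Lyapunov functions, which are not considered here.

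For the third assertion, [6] shows that the linearized error is bounded, applies the first assertion to it, and then controls the remainder through an auxiliary recursion and its square. Related expansions under stochastic assumptions are found in [8, 13].

Our purpose is to remove most of these steps.

- **First assertion.** The classical level-crossing argument shows that *every* Lyapunov function converges along the algorithm. If $f$ is a small bump supported away from $\mathcal S$, then $V+f$ is again a Lyapunov function, so $f$ converges too. This rules out limit points outside $\mathcal S$. The only estimate required concerns a single step.
- **Second assertion.** We keep Delyon's comparison with the flow, which is already short, and read it in the same way: each coordinate of a projection on $\mathcal S$ is a difference of two Lyapunov functions.
- **Third assertion.** We first bound the remainder in terms of the true error, which tends to zero by hypothesis. The separate study of the linearized error then disappears, and the Cauchy–Schwarz inequality finishes the proof.

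Several ingredients are borrowed. Absorbing the tail of $\sum\gamma_ne_n$ into the iterate is done in [6]. The level-crossing argument and the condition that $V(\mathcal S)$ have empty interior are standard (cf. [12, 4, 3, 7]). Our use of Cauchy–Schwarz is that of the Schur test for integral operators. Adding a small term to a Lyapunov function is a common device in stability theory, but we have not seen it used to replace the study of blocks.

Section 2 contains the statements. They include the stability result [6, theorem 1], which costs only a few more lines. Section 3 shows by examples that three corrections to the wording of [6] are unavoidable. The proofs, in sections 4 and 5, rely on none of the cited papers.

## 2 Deterministic results

### 2.1 Assumptions and statements

The field $h$ is defined on an open set $\mathcal O\subset\mathbf R^d$, which contains the points $\theta_n$ and

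$$y_n=\theta_{n-1}+\delta_n.$$

A $C^1$ function $V$ on $\mathcal O$ is said to *decrease at* $z$ if $\langle\nabla V,h\rangle$ is bounded above by a negative constant on some neighbourhood of $z$. For continuous $h$ this just means $\langle\nabla V(z),h(z)\rangle<0$. The assumptions carry the same labels as in [6].

**(Aa)** *$h$ is locally bounded. Some $C^1$ function $V_1\ge0$ tends to $+\infty$ at $\partial\mathcal O$ and at infinity, and decreases at every point outside a compact set $\mathcal K\subset\mathcal O$.*

**(Ab)** *$h$ is locally bounded. Some $C^1$ function $V_2$ decreases at every point outside a closed set $\mathcal S\subset\mathcal O$, and $V_2(\mathcal S)$ has empty interior.*

**(B)** *On a neighbourhood $\mathcal N$ of the closed set $\mathcal S$, the field $h$ is Lipschitz. There are Lipschitz maps $\pi:\mathcal N\to\mathbf R^d$ and $W:\mathcal N\to\mathbf R$ such that $\pi$ is the identity on $\mathcal S$ and*

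$$|\pi(u(t))-\pi(u(s))|\le W(u(s))-W(u(t))$$

*for every solution $u:[s,t]\to\mathcal N$ of $\dot u=h(u)$.*

**Definition 1** *The algorithm (1) is called A-stable when $(\theta_n)$ lies in a compact subset of $\mathcal O$, the series $\sum\gamma_ne_n$ converges, and $r_n,\delta_n\to0$.*

**Theorem 1** *Let (Aa) hold, and let $(\theta_n)$ visit a compact set $\mathcal K_0\subset\mathcal O$ infinitely often. Suppose that for each integer $M$ one of the series*

$$\sum\gamma_ne_n,\qquad \sum\gamma_ne_n1_{V_1(\theta_{n-1})\le M}$$

*converges, and that $(|r_n|+|\delta_n|)1_{V_1(\theta_{n-1})\le M}\to0$. Then (1) is A-stable.*

The main result is the following.

**Theorem 2** *For an A-stable algorithm, the three independent assertions below hold.*

- *Under (Ab), $d(\theta_n,\mathcal S)\to0$. When $\mathcal S$ is finite, $(\theta_n)$ has a limit in $\mathcal S$.*

- *Suppose that $\mathcal S$ satisfies (B), that $d(\theta_n,\mathcal S)\to0$, and that*
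$$\sum_n\gamma_n\Big(\Big|\delta_n-\sum_{i\ge n}\gamma_ie_i\Big|+\gamma_n+|r_n|\Big)<\infty. \tag{2}$$
*Then $(\theta_n)$ has a limit in $\mathcal S$.*

- *Suppose that $\theta_n\to\theta_\infty$, that $h$ has a Lipschitz derivative near $\theta_\infty$, and that the largest real part $-\lambda$ of the eigenvalues of $H=h'(\theta_\infty)$ is negative. Let $\nu$ be the largest size of a Jordan block of $H$ whose eigenvalue has real part $-\lambda$. Put*
$$k(t)=(1+t)^{\nu-1}e^{-\lambda t},\qquad s_n=\sum_{i=1}^n\gamma_i,\qquad \mu_n=\sum_{i=1}^ne^{(s_n-s_i)H}\gamma_i(e_i+H\delta_i+r_i),$$
*with $s_0=0$ and $\mu_0=0$. Then $\mu_n\to0$ and*
$$\theta_n-\theta_\infty=\mu_n+O\Big(k(s_n)+\sum_{i=1}^n\gamma_ik(s_n-s_i)\big(\gamma_i^2+|\delta_i|^2+|\mu_{i-1}|^2\big)\Big). \tag{3}$$
*If $\gamma_{n+1}\le C\gamma_n$ for some constant $C$ and all $n\ge1$, in particular if the gains are non-increasing, then (3) also holds with $\mu_i$ in place of $\mu_{i-1}$.*

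### 2.2 Relation to the original statement

Both forms of the drift condition allowed in [6], for continuous and for general $h$, imply the one used here. Moreover [6] requires $V_2(\mathcal S)$ to be finite. Our assumptions (Aa) and (Ab) therefore follow from those of [6].

Formula (3) is printed in [6] with $e^{-\lambda t}$ for $k(t)$ and with $\mu_i$ for $\mu_{i-1}$. Theorem 2 gives exactly that formula when $\nu=1$ and the gains are non-increasing. Both conditions are tacit in [6]: the proof there uses $\|e^{tH}\|\le Ce^{-\lambda t}$, which amounts to $\nu=1$, and the introduction takes decreasing gains. If either condition is dropped, the printed formula can fail (sections 3.1 and 3.2), whereas (3) remains true.

Finally, [6] offers an assumption (A') as a special case of (Aa) and (Ab). It asks that $h$ be continuous, that $\mathcal S=\{h=0\}$ be compact, and that some function $V$ satisfy (Aa) with $\mathcal K=\mathcal S$. This suffices for theorem 1. For theorem 2, the condition on $V(\mathcal S)$ must be read as part of (A'), since the first assertion is false without it (section 3.3).

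## 3 Examples

These examples justify the three corrections and are not used in the proofs. In all of them $\delta_n=0$.

### 3.1 A Jordan block

Take $h(u,v)=(v-u,-v)$, $e_n=r_n=0$, $\gamma_n=1/(n+1)$ and $\theta_0=(0,1)$. Then $\lambda=1$, $\nu=2$, $\mu_n=0$ and $e^{s_n}\asymp n$. By induction,

$$\theta_n=\frac1{n+1}\Big(1+\frac12+\dots+\frac1n,\ 1\Big).$$

Thus $|\theta_n|\asymp n^{-1}\log n\asymp k(s_n)$. With $e^{-t}$ in place of $k(t)$, formula (3) would give $\theta_n=O(1/n)$.

### 3.2 Irregular gains

Take $h(x)=x^2-x$ on $\mathbf R$, $\theta_0=0$, and

$$(\gamma_n,\theta_n)=(1/n,\ 0)\ \text{ for even }n\ge2,\qquad (\gamma_n,\theta_n)=(2^{-n},\ n^{-1/4})\ \text{ for odd }n.$$

This is an A-stable algorithm with $e_n=(\theta_n-\theta_{n-1})/\gamma_n$ and $r_n=-h(\theta_{n-1})$. Here $H=-1$ and $e^{s_n}\asymp\sqrt n$. The remainder $z_n=\theta_n-\mu_n$ satisfies

$$z_n=e^{-\gamma_n}z_{n-1}+\gamma_n\theta_{n-1}^2+O(\gamma_n^2),$$

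so that $e^{s_n}z_n\asymp\log n$. In particular $(\mu_n)$ is bounded, and $\mu_n=O(n^{-1/2}\log n)$ for even $n$. Hence $\sum\gamma_ie^{s_i}(\gamma_i^2+\mu_i^2)<\infty$. With $\mu_i$ in place of $\mu_{i-1}$, formula (3) would give $e^{s_n}z_n=O(1)$.

### 3.3 An interval of stationary values

Let $\mathcal S\subset\mathbf R^2$ be the circle of centre $a=(1,0)$ and radius 1, and take $h(x)=-d(x,\mathcal S)\,x$ and $V(x)=|x|^2$. Then $\{h=0\}=\mathcal S$ and $V$ decreases at every other point, but $V(\mathcal S)=[0,4]$.

Let $\gamma_n=1/(n+1)$ and $e_n=0$. We choose $r_n$ in stages, stage $j\ge1$ starting from the point $(2-1/j)a$. First keep $r_n=0$. The iterates move along the diameter towards the origin, and enter the set $A_j=\{d(\cdot,\mathcal S)\le1/j\}$ on the side of the origin after finitely many steps. Then lead them inside $A_j$ to the next starting point, by finitely many steps of length at most $\gamma_n/j$, and let (1) define $r_n$. Since $|h|\le3/j$ on $A_j$, we have $|r_n|\le4/j$.

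The resulting algorithm is A-stable, yet $a\notin\mathcal S$ is one of its limit points.

## 4 Proof of theorem 1

The following one-step estimate serves for both theorems.

**Lemma 1** *Let $h$ be locally bounded. Suppose that, along an infinite set of indices $n$,*

$$x_n=x_{n-1}+\gamma_n(h(y_n)+r_n),\qquad y_n-x_{n-1}\to0,\qquad r_n\to0, \tag{4}$$

*and $x_{n-1}\to z\in\mathcal O$. Then $x_n\to z$ along these indices. If $V$ decreases at $z$, there is $\epsilon>0$ such that all but finitely many of them satisfy*

$$V(x_n)\le V(x_{n-1})-\epsilon\gamma_n.$$

**Proof** Since $y_n\to z$, the vectors $h(y_n)$ are bounded, and so $x_n\to z$. The mean value theorem gives points $\xi_n\to z$ with

$$V(x_n)-V(x_{n-1})=\gamma_n\langle\nabla V(\xi_n),h(y_n)+r_n\rangle=\gamma_n\big(\langle\nabla V(y_n),h(y_n)\rangle+o(1)\big).\qquad∎$$

To prove theorem 1, fix $c>\max_{\mathcal K\cup\mathcal K_0}V_1$ and an integer $M>c$. The set $G=\{V_1\le c\}$ is compact. Let $\sum\gamma_n\tilde e_n$ be a convergent one among the two series of the statement, and put

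$$x_n=\theta_n+\sum_{i>n}\gamma_i\tilde e_i.$$

Since $x_n-\theta_n\to0$, the sequence $(x_n)$ visits $G$ infinitely often. For the same reason, if $n$ is large and $x_{n-1}\in G$, then $V_1(\theta_{n-1})\le M$. Thus (4) holds along such indices.

Suppose that $x_{n-1}\in G$ and $x_n\notin G$ for infinitely many $n$. By compactness and lemma 1, both points tend to some $z\in G$ along a subsequence. Necessarily $V_1(z)=c$, so $z\notin\mathcal K$. The lemma then gives $V_1(x_n)\le V_1(x_{n-1})\le c$, a contradiction.

Hence $x_n\in G$ and $V_1(\theta_n)\le M$ for all large $n$. The indicators in the statement are eventually equal to 1, and A-stability follows. ∎

## 5 Proof of theorem 2

Put $x_n=\theta_n+\sum_{i>n}\gamma_ie_i$. By A-stability, (4) holds along the whole sequence, with

$$y_n-x_{n-1}=\delta_n-\sum_{i\ge n}\gamma_ie_i. \tag{5}$$

The sequences $(\theta_n)$, $(x_n)$ and $(y_n)$ are bounded and share the same compact set $L\subset\mathcal O$ of limit points. In particular $x_n\in\mathcal O$ for large $n$. The letter $C$ denotes constants which do not depend on the indices.

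### 5.1 Proof of the first assertion

*Step 1: $V(x_n)$ converges for every function $V$ with the properties required of $V_2$ in (Ab).*

Otherwise, choose $c\notin V(\mathcal S)$ strictly between the lower and upper limits of this bounded sequence. Then

$$V(x_{n-1})\le c<V(x_n)$$

for infinitely many $n$. Along a subsequence of these indices, $x_{n-1}$ and $x_n$ tend to some $z\in L$. We have $V(z)=c$, hence $z\notin\mathcal S$. Lemma 1 gives $V(x_n)\le V(x_{n-1})$, a contradiction.

*Step 2: $L\subset\mathcal S$.*

Suppose that $z\in L\setminus\mathcal S$. Choose a closed ball $B\subset\mathcal O\setminus\mathcal S$, of centre $z$ and radius $\rho>0$, on which $\langle\nabla V_2,h\rangle$ is below a negative constant. Consider the $C^1$ function

$$f(x)=\max(0,\ \rho^2-|x-z|^2)^2.$$

It vanishes outside $B$, and $\langle\nabla f,h\rangle$ is bounded on $B$. For small $\eta>0$, the function $V_2+\eta f$ therefore decreases at every point outside $\mathcal S$, and it equals $V_2$ on $\mathcal S$.

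Step 1 applies to both $V_2$ and $V_2+\eta f$, so $f(x_n)$ converges. As $z\in L$, the limit is $f(z)=\rho^4$, and this forces $x_n\to z$. Lemma 1 now applies along the whole sequence. Since $\sum\gamma_n=\infty$, it yields $V_2(x_n)\to-\infty$, which is absurd.

Thus $d(\theta_n,\mathcal S)\to0$. If $\mathcal S$ is finite, then $x_n-x_{n-1}\to0$ prevents the sequence from passing from one of its points to another infinitely often, so it converges. ∎

### 5.2 Proof of the second assertion

The compact set $L\subset\mathcal S$ is interior to $\mathcal N$. Hence, for large $n$, the points $x_n$ and $y_n$ lie in $\mathcal N$, and the solution of $\dot u=h(u)$ issued from $x_{n-1}$ exists and stays in $\mathcal N$ up to time $\gamma_n$. Since $h$ is Lipschitz, its endpoint is

$$w_n=x_{n-1}+\gamma_nh(x_{n-1})+O(\gamma_n^2).$$

Consequently

$$|x_n-w_n|\le C\gamma_n\big(|y_n-x_{n-1}|+\gamma_n+|r_n|\big),$$

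which is summable by (2) and (5).

Let $F$ be $W$ or $W+\pi_j$, where $\pi_j$ is a coordinate of $\pi$. By (B), $F$ is Lipschitz and non-increasing along solutions, so

$$F(x_n)\le F(w_n)+C|x_n-w_n|\le F(x_{n-1})+C|x_n-w_n|.$$

The bounded sequence $F(x_n)$ is thus non-increasing up to summable errors, and it converges. By subtraction, $\pi(x_n)$ has a limit $p$. Every $z\in L$ satisfies $z=\pi(z)=p$, so $\theta_n\to p\in\mathcal S$. ∎

### 5.3 Proof of the third assertion

Translate so that $\theta_\infty=0$. Summing (4) gives $x_n=s_n(h(0)+o(1))$, and so $h(0)=0$.

Set $\gamma_0=1$, keeping $s_0=0$. For a sequence $a=(a_i)_{i\ge0}$ write

$$(Ta)_n=\sum_{i=0}^n\gamma_i\,k(s_n-s_i)\,a_i.$$

Let $q_0=\tau_0=1$ and, for $i\ge1$,

$$q_i=\gamma_i^2+|\delta_i|^2+|\theta_{i-1}|^2,\qquad \tau_i=\gamma_i^2+|\delta_i|^2+|\mu_{i-1}|^2.$$

Then $q_i\to0$, and the claim (3) reads $|\theta_n-\mu_n|\le C(T\tau)_n$.

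With $\beta=\lambda/4$, the Jordan form of $H$ and the definition of $k$ give, for $t,u\ge0$,

$$\|e^{tH}\|\le Ck(t),\qquad k(t)\le Ce^{-3\beta t},\qquad k(t)\le e^{4\beta u}k(t+u). \tag{6}$$

We also have, uniformly in $j$,

$$\sum_{i\ge0}\gamma_ie^{-\beta|s_i-s_j|}\le C. \tag{7}$$

Indeed the gains are bounded, so the term of index $i\ge1$ is at most $C\int_{s_{i-1}}^{s_i}e^{-\beta|t-s_j|}dt$.

*Step 1: the bound with $q$ in place of $\tau$.*

Since $h(y_n)=Hy_n+O(|y_n|^2)$ and $I+\gamma_nH=e^{\gamma_nH}+O(\gamma_n^2)$, equation (1) becomes

$$\theta_n=e^{\gamma_nH}\theta_{n-1}+\gamma_n(e_n+H\delta_n+r_n)+\gamma_nO(q_n).$$

After enlarging the constant, this holds for every $n\ge1$. The sequence $(\mu_n)$ obeys the same recursion without the last term. Subtracting and iterating, we get

$$|\theta_n-\mu_n|\le C(Tq)_n,\qquad n\ge0. \tag{8}$$

By (6) and (7), the weights $\gamma_ik(s_n-s_i)$ have a bounded sum over $i\le n$, and each of them tends to zero as $n\to\infty$. Hence $(Tq)_n\to0$, which already proves that $\mu_n\to0$.

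*Step 2: $Tq\le C\,T\tau$.*

The last inequality of (6) gives $(Tq)_{j-1}\le C(Tq)_j$. Together with (8), this implies $q_j\le2\tau_j+C(Tq)_j^2$. By (6), Cauchy–Schwarz and (7),

$$(Tq)_j^2\le C\Big(\sum_{i\le j}\gamma_ie^{-3\beta(s_j-s_i)}q_i\Big)^2\le C\sum_{i\le j}\gamma_ie^{-5\beta(s_j-s_i)}q_i^2.$$

Apply $T$ to the resulting bound on $q_j$ and exchange the sums. Using $k(s_n-s_j)\le e^{4\beta(s_j-s_i)}k(s_n-s_i)$ and then (7), we obtain

$$\begin{aligned}
(Tq)_n&\le2(T\tau)_n+C\sum_{i=0}^n\gamma_ik(s_n-s_i)\,q_i^2\sum_{j=i}^n\gamma_je^{-\beta(s_j-s_i)}\\
&\le2(T\tau)_n+C_0\sum_{i=0}^n\gamma_ik(s_n-s_i)\,q_i^2
\end{aligned}$$

for some constant $C_0$. All but finitely many indices $i$ satisfy $C_0q_i\le1/2$. By (6), the remaining ones contribute at most $Ck(s_n)\le C(T\tau)_n$. Therefore

$$(Tq)_n\le C(T\tau)_n+\tfrac12(Tq)_n.$$

This completes step 2, and (3) follows from (8).

Finally, suppose that $\gamma_i\le C\gamma_{i-1}$ for $i\ge2$. Then (6) gives $\gamma_ik(s_n-s_i)\le C\gamma_{i-1}k(s_n-s_{i-1})$. As $\mu_0=0$, a shift of the index replaces $\mu_{i-1}$ by $\mu_i$ in (3). ∎
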